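\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{microtype}
\usepackage{hyperref}

\hypersetup{citecolor=red, colorlinks=true, linkcolor=blue}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\D}{\mathrm d}
\DeclareMathOperator{\interior}{int}

\title{The optimal self-concordance parameter is not additive}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
    The usual way to obtain a self-concordant barrier for a product of convex bodies is to add barriers for the factors.
    We show that this can be suboptimal however the summands are chosen: the optimal parameter $\vartheta$ satisfies $\vartheta(B\times B) < 2\,\vartheta(B)$ for some convex body $B$.
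    In contrast, the optimal parameter is additive for all convex bodies once self-concordance is relaxed to the inclusion of the Dikin ellipsoids.
\end{abstract}

\section{Introduction}

A \emph{$\nu$-self-concordant barrier} for a convex body $K\subseteq\R^n$ is a convex function $\phi : \interior K\to\R$ of class $\mathcal C^3$ which tends to $+\infty$ at the boundary and satisfies, for all $x\in\interior K$ and $h\in\R^n$,
\begin{align}
    |\nabla^3\phi(x)[h,h,h]| &\le 2\,\langle h,\nabla^2\phi(x)\,h\rangle^{3/2}\,, \label{eq:sc}\\
    \langle\nabla\phi(x),h\rangle^2 &\le \nu\,\langle h,\nabla^2\phi(x)\,h\rangle\,. \label{eq:barrier}
\end{align}
We write $\vartheta(K)$ for the infimum of the values $\nu$ for which $K$ has such a barrier.
If $\phi$ and $\phi'$ are barriers for $K$ and $K'$, then $(\phi\oplus\phi')(x,x') := \phi(x)+\phi'(x')$ is a barrier for $K\times K'$, and the parameters add. Hence,
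\begin{align}\label{eq:subadditive}
    \vartheta(K\times K')\le\vartheta(K)+\vartheta(K')\,.
\end{align}

Following S.\ Chewi~\cite{Che21}, call a rule $K\mapsto\phi_K$ which assigns a self-concordant barrier to every convex body \emph{consistent} if $\phi_{K\times K'} = \phi_K\oplus\phi_{K'}$.
He observed that the entropic barrier of S.\ Bubeck and R.\ Eldan~\cite{BE19} is consistent, and improved the bound on its parameter from $(1+o(1))\,n$ to $n$ by means of the following principle.

\begin{lem}[{\cite[proof of Lemma 1]{Che21}}]\label{lem:chewi}
    For a consistent rule, if $\phi_{K^k}$ has parameter $\nu$, then $\phi_K$ has parameter $\nu/k$.
\end{lem}

The quantity $\vartheta(K)$ governs the iteration bounds for the interior-point methods of Y.\ Nesterov and A.\ Nemirovskii~\cite{NN94}.
Its largest value in dimension $n$ is $n$: the lower bound is in~\cite{NN94}, and the upper bound is achieved both by the universal barrier, as shown by Y.\ T.\ Lee and M.-C.\ Yue~\cite{LY21}, and by the entropic barrier.
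Much less is known for individual sets.
O.\ G\"uler and L.\ Tun\c{c}el~\cite{GT98} proved that the optimal parameter of a homogeneous cone is its rank, which is additive under products.
R.\ Hildebrand~\cite{Hil13} gave lower bounds for general cones, and S.\ Bubeck, M.\ Cohen, Y.\ T.\ Lee, and Y.\ Li~\cite{BCLL18} gave lower bounds for $\ell_p$ balls.
Recently, R.-J.\ Zhang, W.\ Fu, and Y.-H.\ Dai~\cite{ZFD26} found the optimal parameter of the three-dimensional power cone, and V.\ Pirau and R.\ Hildebrand~\cite{PH26} extended their lower bound to other cones.

Here we ask whether consistency is needed in Lemma~\ref{lem:chewi}.
If $K^k$ has \emph{some} barrier with parameter $\nu$, does it follow that $\vartheta(K)\le\nu/k$?
More generally, is~\eqref{eq:subadditive} always an equality?
We have not found this question in the literature.
One might expect a positive answer, since no constraint links the factors of a product. We show that the answer is negative.

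The examples are cubes with rounded corners. Define
\begin{align*}
    \omega(t) := -|t|-\ln(1-|t|)\,,\qquad
    K_n := \Bigl\{x\in(-1,1)^n : \frac1n\sum_{j=1}^n\omega(x_j)\le\omega(3/4)\Bigr\}\,.
\end{align*}

\begin{thm}\label{thm:main}
    The bodies $K_n$ have the following properties.
    \begin{enumerate}
        \item There is a universal constant $c>0$ such that for all sufficiently large $n$,
        \begin{align*}
            \vartheta(K_n)\ge\frac n4+\frac{c}{n^3}\,.
        \end{align*}
        \item For every $q>0$ there is a constant $C_q$ such that for all $n,k\ge1$,
        \begin{align*}
            \frac n4\le\frac{\vartheta(K_n^k)}{k}\le\frac n4+C_q\,\Bigl(\frac1{n^q}+\sqrt{\frac nk}\Bigr)\,.
        \end{align*}
    \end{enumerate}
\end{thm}

\begin{cor}\label{cor:main}
    There are a convex body $K$ and a constant $\alpha>0$ such that $\vartheta(K^k)\le(1-\alpha)\,k\,\vartheta(K)$ for all large $k$.
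    There is also a convex body $B$ such that $\vartheta(B\times B)<2\,\vartheta(B)$.
\end{cor}

To deduce the corollary, take $q=4$, $K=K_n$ with $n$ large and fixed, and $k\ge n^9$.
Then one of the bodies $K, K^2, K^4,\dotsc$ can serve as $B$, since otherwise $\vartheta(K^k)=k\,\vartheta(K)$ would hold for every power of two $k$.

In view of Lemma~\ref{lem:chewi}, no consistent rule gives an optimal barrier for every body. In fact, all consistent rules lose a factor of at least $1+\alpha$ on the same sequence of bodies $K^k$.
We emphasize that the constant $\alpha$ obtained here is very small.
We do not know whether the ratio $k\,\vartheta(K)/\vartheta(K^k)$ is bounded by a universal constant, nor whether additivity holds for logarithmically homogeneous barriers on cones.

Our second result shows that the failure of additivity is caused by the third derivative in~\eqref{eq:sc}.
The main second-order consequence of~\eqref{eq:sc} is that $K$ contains the \emph{Dikin ellipsoid} $\{x+h : \langle h,\nabla^2\phi(x)\,h\rangle\le1\}$ at every $x \in \interior K$.
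For a function of class $\mathcal C^2$, this inclusion says that $\nabla^2\phi\succeq\nabla\ell\,\nabla\ell^{\mathsf T}/\ell^2$ for every affine function $\ell$ which is positive on $\interior K$.
We therefore say that a function $\phi$, smooth or not, has the \emph{Dikin property} if $\phi+\ln\ell$ is convex for every such $\ell$.
Also,~\eqref{eq:barrier} says that $\exp(-\phi/\nu)$ is concave.
Let $\kappa(K)$ be the infimum of the values $\nu>0$ for which there is a function $\phi:\interior K\to\R$ with the Dikin property such that $\exp(-\phi/\nu)$ is concave.
Then, $\kappa(K)\le\vartheta(K)$.

\begin{thm}\label{thm:additive}
    For all convex bodies $K$ and $K'$,
    \begin{align*}
        \kappa(K\times K')=\kappa(K)+\kappa(K')\,.
    \end{align*}
\end{thm}

Thus, lower bounds on $\vartheta$ which use only~\eqref{eq:barrier} and the Dikin property can always be added over the factors of a product. In particular, $\vartheta(K^k)\ge k\,\kappa(K)$, which is a version of Lemma~\ref{lem:chewi} that requires no consistency.

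The note has three further sections.
Section~\ref{scn:lower} contains the lower bounds in Theorem~\ref{thm:main}.
In Section~\ref{scn:upper}, we prove the upper bound by constructing a barrier for $K_n^k$ which couples the factors.
Section~\ref{scn:additive}, which can be read independently, contains the proof of Theorem~\ref{thm:additive}.

\section{From Dikin ellipsoids to the lower bounds}\label{scn:lower}

We use two standard facts about a $\nu$-self-concordant barrier $\phi$ for $K$; see~\cite[Chapter 2]{NN94}.
First,~\eqref{eq:barrier} is equivalent to
\begin{align}\label{eq:linear}
    2\,\langle\nabla\phi(x),h\rangle-\langle h,\nabla^2\phi(x)\,h\rangle\le\nu\,,\qquad\text{for all}~x\in\interior K\,,\;h\in\R^n\,.
\end{align}
This condition is preserved under averaging, and it implies
\begin{align}\label{eq:semibounded}
    \langle\nabla\phi(x),z-x\rangle\le\nu\,,\qquad\text{for all}~x\in\interior K\,,\;z\in K\,.
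\end{align}
Second, if $f$ is the restriction of $\phi$ to a chord of $K$, then $f''>0$, and the function $(f'')^{-1/2}$ is $1$-Lipschitz and bounded by the distance to either end of the chord.

The function $\omega$ is familiar as the extremal case of the second fact~\cite[\S 5.1]{Nes18}:
\begin{align*}
    \omega'(t)=\frac{t}{1-|t|}\,,\qquad\omega''(t)=\frac1{(1-|t|)^2}\,.
\end{align*}
In this section, $c$ and $C$ denote positive universal constants which may change from line to line, and $\one := (1,\dotsc,1)$.

\subsection{Symmetrization}

We begin with an averaging argument, in the spirit of the lower bounds for $\ell_p$ balls in~\cite{BCLL18}.
Let $\phi$ be a $\nu$-self-concordant barrier for $K_n$, and let $\bar\phi$ be the average of $\phi\circ\pi$ over all signed permutations $\pi$ of the coordinates.
The function $\bar\phi$ need not satisfy~\eqref{eq:sc}, but it satisfies~\eqref{eq:barrier} and~\eqref{eq:semibounded}.
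Put
\begin{align*}
    V(x):=\sum_{j=1}^n\omega(x_j)\,,\qquad w:=\bar\phi-V\,.
\end{align*}
Since $K_n$ lies in the cube, $\partial_{jj}\phi(x)\ge\omega''(x_j)$.
Hence $w$ is even and convex in each variable separately, and
\begin{align}\label{eq:monotone}
    \partial_jw(x)\ge0\qquad\text{whenever}~x_j\ge0\,.
\end{align}
Let $m(y):=\partial_1w(y\one)\ge0$.
Taking $x=y\one$ and $z=\frac34\one$ in~\eqref{eq:semibounded} gives
\begin{align}\label{eq:diagonal}
    n\,\Bigl(\frac{y}{1-y}+m(y)\Bigr)\,\Bigl(\frac34-y\Bigr)\le\nu\,,\qquad 0\le y<\frac34\,.
\end{align}
The choice $y=1/2$ shows that $\nu\ge n/4$.
The same argument applies to $K_n^k$, where it suffices to average over sign changes: all partial derivatives of the averaged barrier at $\frac12\one$ are at least $1$, and $\frac34\one\in K_n^k$.
This proves $\vartheta(K_n^k)\ge nk/4$.

Returning to $K_n$, write $\nu=n/4+\delta$.
To prove the first part of Theorem~\ref{thm:main}, we may assume that $\delta\le1/20$.
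For $y\in[1/2,5/8]$, the inequality~\eqref{eq:diagonal} yields
\begin{align}\label{eq:m_small}
    m(y)\le\frac{(2y-1)^2}{(1-y)\,(3-4y)}+\frac{4\delta}{n\,(3-4y)}\le C\,\Bigl(\bigl(y-\tfrac12\bigr)^2+\frac\delta n\Bigr)\,.
\end{align}

\subsection{Propagation along chords}

By~\eqref{eq:m_small}, the inequality $\partial_{11}\bar\phi\ge\omega''$ is nearly an equality on the central part of certain chords, if $\delta$ is small.
Self-concordance forces it to remain so further out.
This is the only step in which we need more from~\eqref{eq:sc} than the Dikin property.

\begin{lem}\label{lem:propagation}
    If $n$ is large, $y\in[1/2,5/8]$, and $t\in[0,3/4]$, then
    \begin{align*}
        \partial_1w(t,y,\dotsc,y)\le Cn\,m(y)\,.
    \end{align*}
\end{lem}
\begin{proof}
    For large $n$, we have $(t,y,\dotsc,y)\in\interior K_n$ for all $|t|\le7/8$.
    Fix a signed permutation $\pi$ and let $f(t):=\phi(\pi(t,y,\dotsc,y))$.
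    On $[0,7/8]$, the function $e(t):=1-t-f''(t)^{-1/2}$ is non-negative and non-increasing, and
    \begin{align*}
        u(t):=f''(t)-\omega''(t)=\frac1{(1-t-e(t))^2}-\frac1{(1-t)^2}\ge2\,e(t)\,.
    \end{align*}
    Therefore, $I:=\int_0^yu\ge e(y)$.

    If $I\le1/8$, then on $[y,3/4]$ we have $e\le I$ and $1-t-e\ge1/8$, so that $u\le2\cdot8^3\,I$.
    If $I>1/8$, we instead use~\eqref{eq:semibounded}, which gives $f'(3/4)\le8\nu$ and $-f'(y)\le\nu$. Then,
    \begin{align*}
        \int_y^{3/4}u\le f'(3/4)-f'(y)\le9\nu\le72\,\nu I\,.
    \end{align*}
    In both cases, $\int_0^tu\le Cn\int_0^yu$ for all $t\in[0,3/4]$.
    Now average over $\pi$. The average of $u(t)$ is $\partial_{11}w(t,y,\dotsc,y)$, and $\partial_1w(0,y,\dotsc,y)=0$, so the claim follows.
\end{proof}

It follows that $\bar\phi$ is close to $V$, up to a constant, at some points where $V$ violates~\eqref{eq:barrier}. We now make this conflict quantitative.

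\begin{proof}[Proof of the first part of Theorem~\ref{thm:main}]
    Consider the segment in $\interior K_n$ given by
    \begin{align*}
        \gamma(t):=\Bigl(\frac23+\frac{2t}9,\;\frac12+\frac t4,\;\dotsc,\;\frac12+\frac t4\Bigr)\,,\qquad|t|\le\frac14\,,
    \end{align*}
    and set $P:=(V\circ\gamma)'$ and $Q:=(\bar\phi\circ\gamma)'$.
    By~\eqref{eq:monotone}, $Q\ge P>0$, and by~\eqref{eq:barrier}, $Q'\ge Q^2/\nu$.
    A direct computation gives
    \begin{align*}
        P(0)=P'(0)=\frac49+\frac{n-1}4=\frac n4+\frac7{36}\,.
    \end{align*}
    Moreover, $P$ and $P'$ lie in $[cn,Cn]$ and $|P''|\le Cn$, so $P^2/P'$ is $Cn$-Lipschitz.
    Hence there is $t_0=c/n$ such that $P^2/P'\ge n/4+1/10\ge\nu+1/20$ on $[-t_0,t_0]$.
    On this interval,
    \begin{align*}
        \Bigl(\frac1P-\frac1Q\Bigr)'=\frac{Q'}{Q^2}-\frac{P'}{P^2}\ge\frac1\nu-\frac1{\nu+1/20}\ge\frac c{n^2}\,.
    \end{align*}
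    Since $1/P-1/Q$ is non-negative at $-t_0$, it is at least $c/n^3$ on $[0,t_0]$.
    Multiplying by $PQ\ge cn^2$, we get $(w\circ\gamma)'=Q-P\ge c/n$ on $[0,t_0]$.
    Together with~\eqref{eq:monotone}, this shows that
    \begin{align*}
        w(\gamma(t))-w(\tfrac12\one)\ge w(\gamma(t))-w(\gamma(0))\ge\frac{ct}n\,,\qquad0\le t\le t_0\,.
    \end{align*}

    For an upper bound, let $y=1/2+t/4$. By Lemma~\ref{lem:propagation} and~\eqref{eq:m_small},
    \begin{align*}
        w(\gamma(t))-w(\tfrac12\one)
        &=n\int_{1/2}^ym(s)\,\D s+\int_y^{2/3+2t/9}\partial_1w(s,y,\dotsc,y)\,\D s\\
        &\le C\,(nt^2+\delta)\,.
    \end{align*}
    Thus $\delta\ge ct/n-nt^2$ for all $t\in[0,t_0]$.
    For large $n$ we may take $t=c/(2n^2)$, which gives $\delta\ge c^2/(4n^3)$.
\end{proof}

\section{Proof of the upper bound for products}\label{scn:upper}

The preceding proof suggests how to gain in a product.
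A barrier for $K_n$ with parameter close to $n/4$ should follow $V$ along the diagonal up to $\frac12\one$, and then switch to a logarithm which blows up at $\frac34\one$.
The switch produces a third derivative, at a place where~\eqref{eq:sc} has no slack.
On $K_n^k$, we will make the switch only once, as a function of an average over all $nk$ coordinates.
The boundaries of the individual factors are put in further out, where they can be turned on gradually.

\subsection{The construction}

Let $r:[0,\infty)\to[0,1)$ be the inverse of $\omega|_{[0,1)}$, and set
\begin{align*}
    R:=r^2\,,\qquad a_0:=\omega(1/2)\,,\qquad a_*:=\omega(3/4)\,.
\end{align*}
Since $r'=(1-r)/r$, we have $R''=-2\,(1-r)/r$. Thus $R$ is concave, and $R''\le-2/3$ on $(0,a_*)$.
Define $G:[0,a_*)\to\R$ by
\begin{align*}
    G(v):=\begin{cases}v\,,&v\le a_0\,,\\ a_0-\frac14\ln(3-4r(v))\,,&v\ge a_0\,.\end{cases}
\end{align*}
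On $[a_0,a_*)$, it holds that $G'=1+(2r-1)^2/(r\,(3-4r))$.
Hence $G$ is of class $\mathcal C^2$ and piecewise smooth, $G'\ge1$, and $G''>0$ on $(a_0,a_*)$.
Differentiating $G\circ\omega$ twice and using $\omega'(t)^2/\omega''(t)=t^2$, we find that
\begin{align}\label{eq:ode}
    G''+\frac{G'}R\ge4\,(G')^2\quad\text{on}~(0,a_*)\,,\qquad\text{with equality on}~[a_0,a_*)\,.
\end{align}
The equality and its derivative also give
\begin{align}\label{eq:G_bounds}
    0\le G''\le4\,(G')^2\,,\qquad|G'''|\le C\,(G')^3\quad\text{away from}~a_0\,.
\end{align}

Fix numbers $a_0<a_1<a_2<a_3<a_*$ and an integer $p\ge4q+4$.
Choose a non-decreasing $\mathcal C^3$ function $\chi:[0,a_*]\to[0,1]$ which equals $0$ on $[0,a_1]$, equals $(v-a_1)^p$ just to the right of $a_1$, and equals $1$ on $[a_2,a_*]$.
In this section, constants may depend on these choices, but never on $n$ or $k$. We have
\begin{align}\label{eq:chi}
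    \chi+|\chi'|+|\chi''|\le C\chi^{1-2/p}\,.
\end{align}
For a small $\varepsilon\in(0,1/2]$, put
\begin{align*}
    W(v):=\int_0^v\chi\,G'\,,\qquad\Gamma:=G-\varepsilon W\,.
\end{align*}
The function $W$ is convex and of class $\mathcal C^4$, and it tends to $+\infty$ at $a_*$. By~\eqref{eq:ode},
\begin{align}\label{eq:ode_W}
    W''+\frac{W'}R\ge4\chi\,(G')^2\ge4\,(W')^2\,.
\end{align}
Since $G''$ is bounded below by a positive constant on $[a_1,a_2]$, we have $\Gamma''=(1-\varepsilon\chi)\,G''-\varepsilon\chi'G'\ge0$ when $\varepsilon$ is small.
Then $\Gamma'\ge\Gamma'(0)=1$, and also $\Gamma'\ge G'/2$.

For $\boldsymbol x=(x^1,\dotsc,x^k)\in\interior K_n^k$, let $v_i:=V(x^i)/n\in[0,a_*)$. We use a bar to denote an average over $i=1,\dotsc,k$.
Up to a rescaling and a smoothing, our barrier is
\begin{align*}
    \Phi(\boldsymbol x):=nk\,\Gamma(\bar v)+\varepsilon n\sum_{i=1}^kW(v_i)\,.
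\end{align*}
All of the terms are non-negative, so $\Phi$ tends to $+\infty$ at the boundary of $K_n^k$.

Fix a point and a direction. We write $\Phi',\Phi'',\Phi'''$ for the derivatives of $\Phi$ in that direction, and $g_i,H_i,T_i$ for the first three derivatives of $v_i$.
Since $\omega'(t)^2/\omega''(t)=R(\omega(t))$, the Cauchy--Schwarz and Jensen inequalities give
\begin{align}\label{eq:cs}
    g_i^2\le R(v_i)\,H_i\,,\qquad\bar g^2\le R(\bar v)\,\bar H\,.
\end{align}
With the notation
\begin{align*}
    \lambda_i:=\Gamma'(\bar v)+\varepsilon W'(v_i)\,,\qquad S_i:=n\,\bigl(\lambda_iH_i+\varepsilon W''(v_i)\,g_i^2\bigr)\,,
\end{align*}
the first two derivatives are
\begin{align}\label{eq:derivatives}
    \Phi'=n\sum_{i=1}^k\lambda_ig_i\,,\qquad\Phi''=\sum_{i=1}^kS_i+nk\,\Gamma''(\bar v)\,\bar g^2\,.
\end{align}
In particular, $\nabla^2\Phi\succ0$.

\subsection{The barrier parameter}

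\begin{prop}\label{prop:parameter}
    If $\varepsilon$ is small enough, independently of $n$ and $k$, then $\Phi$ satisfies~\eqref{eq:barrier} with $\nu=nk/4$.
\end{prop}
\begin{proof}
    By~\eqref{eq:linear}, we must show that $\Delta:=(2\Phi'-\Phi'')/(nk)\le1/4$.
    Write $s:=\bar v$. If $s=0$, then $\Phi'=0$ and there is nothing to prove.

    Suppose that $s\ge a_2$. Then the first two derivatives of $\Gamma$ at $s$ are those of $(1-\varepsilon)\,G$.
    Set $\xi:=G'(s)\,\bar g$ and $\xi_i:=W'(v_i)\,g_i$. By~\eqref{eq:ode}, \eqref{eq:ode_W}, and~\eqref{eq:cs},
    \begin{align*}
        \Delta\le(1-\varepsilon)\,(2\xi-4\xi^2)+\frac\varepsilon k\sum_{i=1}^k(2\xi_i-4\xi_i^2)\le\frac14\,.
    \end{align*}

    Now suppose that $0<s<a_2$, and let
    \begin{align*}
        b:=\frac{G'(s)}{G''(s)+G'(s)/R(s)}\in(0,1)\,.
    \end{align*}
    In~\eqref{eq:derivatives}, we use $\bar g^2\ge2b\bar g-b^2$ and~\eqref{eq:cs}, and then maximize over each $g_i$. The result is
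    \begin{align}\label{eq:Delta}
        \Delta\le b^2\,\Gamma''(s)+\frac1k\sum_{i=1}^kJ(v_i)\,,
    \end{align}
    where
    \begin{align*}
        J(v):=R(v)\,\frac{\bigl(\Gamma'(s)-b\,\Gamma''(s)+\varepsilon W'(v)\bigr)^2}{\Gamma'(s)+\varepsilon W'(v)+\varepsilon R(v)\,W''(v)}\,.
    \end{align*}
    The choice of $b$ gives $J(s)=b^2\,(G'(s)/R(s)+\varepsilon W''(s))$. Therefore, by~\eqref{eq:ode},
    \begin{align*}
        b^2\,\Gamma''(s)+J(s)=\frac{G'(s)^2}{G''(s)+G'(s)/R(s)}\le\frac14\,.
    \end{align*}
    Since the $v_i$ have mean $s$, it is enough by~\eqref{eq:Delta} to show that $J$ lies below its tangent line at $s$ on all of $[0,a_*)$.

    Write $J=\beta R+E$, where $\beta:=(\Gamma'(s)-b\,\Gamma''(s))^2/\Gamma'(s)$.
    The following estimates are uniform over $s\in(0,a_2)$ and small $\varepsilon$.
    As $\varepsilon\to0$, the number $\beta$ converges uniformly to $G'(s)^3/(G'(s)+R(s)\,G''(s))^2$, so $\beta\ge\beta_0$ for a constant $\beta_0>0$.
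    The function $E$ vanishes on $[0,a_1]$, and its $\mathcal C^2$ norm on $[0,a_3]$ is at most $C\varepsilon$, because $R$, $W'$, and $W''$ are of class $\mathcal C^2$ on $[a_0,a_3]$.
    Finally, the inequality $(x+y)^2/(X+Y)\le x^2/X+y^2/Y$ and~\eqref{eq:ode_W} show that on $(a_1,a_*)$,
    \begin{align*}
        E\le\frac{\varepsilon\,(W')^2}{W''+W'/R}\le\frac\varepsilon4\,.
    \end{align*}
    It follows that $E(v)-E(s)-E'(s)\,(v-s)\le C\varepsilon\,(v-s)^2$ for all $v\in[0,a_*)$.
    Indeed, for $v\le a_3$ this is Taylor's theorem, while for $v>a_3$ the left-hand side is at most $C\varepsilon$ and $v-s\ge a_3-a_2$.
    Using $R''\le-2/3$, we conclude that
    \begin{align*}
        J(v)-J(s)-J'(s)\,(v-s)\le\Bigl(C\varepsilon-\frac{\beta_0}3\Bigr)\,(v-s)^2\le0
    \end{align*}
    when $\varepsilon$ is small.
\end{proof}

\subsection{Self-concordance}

We now fix $\varepsilon$ as in Proposition~\ref{prop:parameter}, and allow constants to depend on it.
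The Hessian of $\Phi$ is locally Lipschitz. Moreover, $\Phi$ is of class $\mathcal C^3$ outside of the null set where $\bar v=a_0$ or some coordinate vanishes.

\begin{prop}\label{prop:sc}
    Outside of this null set, $|\Phi'''|\le2M\,(\Phi'')^{3/2}$, where
    \begin{align*}
        M:=1+Cn^{-p/4}+C\,(nk)^{-1/2}\,.
    \end{align*}
\end{prop}
\begin{proof}
    We have $\Phi'''=U_0+\sum_{i=1}^kU_i$, where
    \begin{align*}
        U_0&:=nk\,\bigl(3\Gamma''(\bar v)\,\bar g\bar H+\Gamma'''(\bar v)\,\bar g^3\bigr)\,,\\
        U_i&:=n\lambda_iT_i+\varepsilon n\,\bigl(3W''(v_i)\,g_iH_i+W'''(v_i)\,g_i^3\bigr)\,.
    \end{align*}
    We claim that
    \begin{align}\label{eq:control}
        G'(v_i)\,H_i+G'(v_i)^2\,g_i^2\le\frac{CS_i}n\,,\qquad
        G'(\bar v)\,\bar H+G'(\bar v)^2\,\bar g^2\le\frac{C\Phi''}{nk}\,.
    \end{align}
    If $v_i\le a_2$, the first inequality holds because $G'(v_i)$ is bounded and $g_i^2\le H_i\le S_i/n$.
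    If $v_i\ge a_2$, then $S_i\ge\varepsilon n\,(G'(v_i)\,H_i+G''(v_i)\,g_i^2)$, and we apply~\eqref{eq:cs} and~\eqref{eq:ode}.
    The second inequality follows in the same way from $\Phi''\ge nk\,(\Gamma'(\bar v)\,\bar H+\Gamma''(\bar v)\,\bar g^2)$.

    By~\eqref{eq:G_bounds} and~\eqref{eq:chi}, for $j=2,3$ we have $|W^{(j)}|\le C\chi^{1-2/p}\,(G')^j$ and $|\Gamma^{(j)}|\le C\,(G')^j$.
    Hence,~\eqref{eq:control} gives
    \begin{align*}
        |U_0|\le C\,(nk)^{-1/2}\,(\Phi'')^{3/2}\,.
    \end{align*}
    Next, $|\omega'''|=2\,(\omega'')^{3/2}$ away from $0$, so $|nT_i|\le2\,(nH_i)^{3/2}$ and $|n\lambda_iT_i|\le2\lambda_i^{-1/2}S_i^{3/2}$.
    Writing $\chi_i:=\chi(v_i)$, we have $\lambda_i\ge1+\varepsilon\chi_i$, and so $2\lambda_i^{-1/2}\le2-\varepsilon\chi_i/2$. Using~\eqref{eq:control} again,
    \begin{align*}
        |U_i|\le\Bigl(2-\frac{\varepsilon\chi_i}2+\frac{C\chi_i^{1-2/p}}{\sqrt n}\Bigr)\,S_i^{3/2}\le(2+Cn^{-p/4})\,S_i^{3/2}\,,
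    \end{align*}
    where the last step is Young's inequality with exponents $p/(p-2)$ and $p/2$.
    To finish, note that $\sum_iS_i^{3/2}\le(\sum_iS_i)^{3/2}\le(\Phi'')^{3/2}$.
\end{proof}

\begin{proof}[Proof of the second part of Theorem~\ref{thm:main}]
    The lower bound was proven in Section~\ref{scn:lower}.
    By Propositions~\ref{prop:parameter} and~\ref{prop:sc}, the function $\Psi:=M^2\Phi$ satisfies~\eqref{eq:sc} almost everywhere and~\eqref{eq:barrier} everywhere, with
    \begin{align*}
        \nu=\frac{M^2nk}4\le k\,\Bigl(\frac n4+Cn^{1-p/4}+C\sqrt{\frac nk}\Bigr)\,.
    \end{align*}
    As $1-p/4\le-q$, it only remains to smooth $\Psi$.

    Take a locally finite smooth partition of unity $(\rho_j)$ on $\interior K_n^k$ with compact supports, and let $\widetilde\Psi:=\sum_j\rho_j\Psi_j$, where $\Psi_j$ is a mollification of $\Psi$ near the support of $\rho_j$.
    As the scale of the $j$th mollifier tends to $0$, we have $\Psi_j\to\Psi$ in $\mathcal C^2$ on this support.
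    Also, since $\nabla^2\Psi$ is locally Lipschitz and positive definite, it holds there that $|\nabla^3\Psi_j[h,h,h]|\le(2+o(1))\,\langle h,\nabla^2\Psi\,h\rangle^{3/2}$.
    Because $\sum_j\rho_j=1$, the difference $\nabla^3\widetilde\Psi-\sum_j\rho_j\nabla^3\Psi_j$ involves only derivatives of the $\rho_j$ multiplied by derivatives of $\Psi_j-\Psi$ of order at most two.
    Given $\tau>0$, we can therefore choose the scales so that $|\widetilde\Psi-\Psi|\le1$ and $\widetilde\Psi$ satisfies~\eqref{eq:sc} and~\eqref{eq:barrier} with the right-hand sides multiplied by $1+\tau$.
    Then $(1+\tau)^2\,\widetilde\Psi$ is a $(1+\tau)^3\,\nu$-self-concordant barrier, and we let $\tau\to0$.
\end{proof}

\section{An additive relaxation}\label{scn:additive}

We now prove Theorem~\ref{thm:additive}.
The idea is to replace the concavity of $\exp(-\phi/\nu)$ by a linear three-point inequality whose weights are the same for both factors.
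For $\varepsilon\in(0,1/2]$, let $c_\varepsilon:=-\frac12\ln(1-\varepsilon^2)$, so that $c_\varepsilon\le\varepsilon^2$, and $c_\varepsilon\sim\varepsilon^2/2$ as $\varepsilon\to0$.
If $\exp(-\phi/\nu)$ is concave, then the AM--GM inequality gives
\begin{align}\label{eq:three_point}
    \phi\Bigl(\frac{1+\varepsilon}2\,a+\frac{1-\varepsilon}2\,b\Bigr)\le\frac{\phi(a)+\phi(b)}2+\nu c_\varepsilon\,.
\end{align}
The next lemma shows that nothing is lost as $\varepsilon\to0$.
For functions defined on a convex subset of $\interior K$, the Dikin property is still understood with respect to the affine functions which are positive on $\interior K$. It implies convexity, by taking $\ell=1$.

\begin{lem}\label{lem:limit}
    Let $D_1\subseteq D_2\subseteq\cdots$ be compact convex subsets of $\interior K$ whose interiors exhaust $\interior K$.
    Suppose that $\phi_j:D_j\to\R$ has the Dikin property and satisfies~\eqref{eq:three_point} on $D_j$ with parameters $\varepsilon_j$ and $\nu_j\ge0$, where $\varepsilon_j\to0$ and $\nu_j\to\nu$.
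    Then, $\kappa(K)\le\nu$.
\end{lem}
\begin{proof}
    Dropping the index $j$ for a moment, we can write~\eqref{eq:three_point} as
    \begin{align}\label{eq:three_point_h}
        \phi(x+\varepsilon^2h)-\phi(x)\le\frac{\phi(x+\varepsilon h)-2\phi(x)+\phi(x-\varepsilon h)}2+\nu c_\varepsilon\,.
    \end{align}
    We first derive a Lipschitz bound. Let $L:=1+2\sup_j\nu_j$, and restrict $\phi$ to a line parametrized at unit speed.
    Suppose that its right derivative at $t$ is $s>0$, and that $[t,t+3L/s]$ lies in $\interior D$.
    Put $h:=L/s$, and let $s'$ be the right derivative at $t+2\varepsilon h$.
    By convexity,~\eqref{eq:three_point_h} at $x=t+\varepsilon h$ implies
    \begin{align*}
        \varepsilon^2L\le\frac{\varepsilon h\,(s'-s)}2+\frac{\varepsilon^2L}2\,,
    \end{align*}
    that is, $s'\ge(1+\varepsilon)\,s$.
    If we iterate this step, the slopes tend to infinity, while the total distance traveled is at most $2\,(1+\varepsilon)\,L/s\le3L/s$.
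    This is impossible.
    Hence, the slopes of $\phi_j$ at $x\in\interior D_j$ are at most $3L/\operatorname{dist}(x,\partial D_j)$.

    After subtracting constants and passing to a subsequence, the $\phi_j$ converge locally uniformly to a function $\phi_\infty:\interior K\to\R$ with the Dikin property.
    Let $\rho$ be a smooth mollifier with small support.
    The functions $\phi_j*\rho$ also satisfy~\eqref{eq:three_point_h}, and they converge to $\phi_\infty*\rho$ locally in $\mathcal C^3$.
    Dividing by $\varepsilon_j^2/2$ and letting $j\to\infty$, we see that $\phi_\infty*\rho$ satisfies~\eqref{eq:linear}.
    Thus $\exp(-(\phi_\infty*\rho)/\eta)$ is concave for every $\eta>\nu$.
    Shrinking the support of $\rho$ shows that $\exp(-\phi_\infty/\eta)$ is concave as well.
\end{proof}

To split a function on $K\times K'$ between the two factors, we use value iteration followed by averaging, a standard device in the theory of average-cost Markov decision processes~\cite{Put94}.

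\begin{proof}[Proof of Theorem~\ref{thm:additive}]
    Suppose that $(\phi,\nu)$ and $(\phi',\nu')$ are admissible in the definitions of $\kappa(K)$ and $\kappa(K')$.
    Then $\exp(-(\phi\oplus\phi')/(\nu+\nu'))$ is a weighted geometric mean of concave functions, so it is concave.
    An affine function which is positive on $\interior(K\times K')$ can be written as $\ell\oplus\ell'$, where each summand is either identically zero or positive on the interior of its factor.
    Then $(\ell\oplus\ell')\exp(\phi\oplus\phi')$ is a sum of log-convex functions, so it is log-convex.
    Hence, $\kappa(K\times K')\le\kappa(K)+\kappa(K')$.

    Conversely, let $(\Phi,\nu)$ be admissible for $K\times K'$.
    Fix $\varepsilon\in(0,1/2]$ and compact convex sets $D\subseteq\interior K$ and $D'\subseteq\interior K'$.
    For a bounded function $f:D\to\R$, define
    \begin{align*}
        \mathsf Af(x):=\inf\Bigl\{\frac{f(a)+f(b)}2 : a,b\in D\,,\;\frac{1+\varepsilon}2\,a+\frac{1-\varepsilon}2\,b=x\Bigr\}\le f(x)\,.
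    \end{align*}
    The Dikin property is preserved by adding constants, by averaging, and by pointwise suprema with finite values. Also, some bounded function on $D$ has it, namely a slice of $\Phi$.
    Therefore $\mathsf Af$ has a largest minorant $\mathsf Tf$ with the Dikin property, and $\mathsf Tf$ is bounded.
    Let $f_0:=0$ and $f_{j+1}:=\mathsf Tf_j$, so that $f_j\le0$. Define $\mathsf A'$ and $f_j'$ on $D'$ in the same way.

    We normalize $\Phi$ so that $\Phi\le0$ on $D\times D'$, and we claim that
    \begin{align}\label{eq:induction}
        \Phi\le f_j\oplus f_j'+j\nu c_\varepsilon\qquad\text{on}~D\times D'\,,\quad\text{for all}~j\ge0\,.
    \end{align}
    Assume this for some $j$. Applying~\eqref{eq:three_point} to $\Phi$ at the points $(a,a')$ and $(b,b')$, and optimizing over each factor separately, we get
    \begin{align*}
        \Phi(x,x')\le\mathsf Af_j(x)+\mathsf A'f_j'(x')+(j+1)\,\nu c_\varepsilon\,.
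    \end{align*}
    For fixed $x'$, the left-hand side has the Dikin property as a function of $x$, so we may replace $\mathsf Af_j$ by $f_{j+1}$.
    Fixing $x$ instead, we may then replace $\mathsf A'f_j'$ by $f'_{j+1}$. This proves~\eqref{eq:induction}.

    For $N\ge1$, set
    \begin{align*}
        \phi:=\frac1N\sum_{j=1}^Nf_j\,,\qquad\eta:=-\frac{\inf_Df_{N+1}}{Nc_\varepsilon}\ge0\,,
    \end{align*}
    and define $\phi'$ and $\eta'$ likewise.
    The function $\phi$ has the Dikin property, and
    \begin{align*}
        \mathsf A\phi\ge\frac1N\sum_{j=1}^N\mathsf Af_j\ge\frac1N\sum_{j=1}^Nf_{j+1}=\phi+\frac{f_{N+1}-f_1}N\ge\phi-\eta c_\varepsilon\,.
    \end{align*}
    In other words, $\phi$ satisfies~\eqref{eq:three_point} on $D$ with $\eta$ in place of $\nu$. The same holds for $\phi'$ and $\eta'$.
    By~\eqref{eq:induction},
    \begin{align*}
        \eta+\eta'\le\frac{N+1}N\,\nu-\frac{\min_{D\times D'}\Phi}{Nc_\varepsilon}\,,
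    \end{align*}
    which is at most $\nu+\varepsilon$ when $N$ is large.
    Finally, let $\varepsilon\to0$ while $D$ and $D'$ exhaust $\interior K$ and $\interior K'$, and pass to a subsequence along which $\eta$ and $\eta'$ converge.
    Lemma~\ref{lem:limit} gives $\kappa(K)+\kappa(K')\le\nu$.
\end{proof}

\end{document}
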